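# Hardness of Learning Finite Automata from a Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic finite automata can be learned in polynomial time with membership queries. Under cryptographic assumptions, they cannot be learned from independent uniform examples. The uniform random walk model lies between these two settings: the learner is passive, but consecutive examples differ in at most one bit. In this article we determine on which side of this divide the random walk falls.

We show that if learning with rounding is hard for polynomial moduli, then no polynomial-time algorithm learns automata with $N^\varepsilon$ states from a random walk on $\{0,1\}^N$. This holds for noiseless labels and for any inverse polynomial advantage over guessing. To our knowledge, it is the first separation of membership queries from random walks by a standard concept class. If the bits are updated in their reading order instead of a random order, automata are learnable in polynomial time.

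## 1. Introduction

Learning a deterministic finite automaton from labeled strings is one of the oldest problems in learning theory. In this paper the target $f:\{0,1\}^N\to\{0,1\}$ is computed by an unknown automaton, and error is measured under the uniform distribution.

The difficulty of the problem depends on how the examples are obtained. A learner that chooses its own examples succeeds in polynomial time by Angluin's algorithm [3]. From independent examples the problem is cryptographically hard. Kearns and Valiant [17] proved this for a specially chosen distribution. Daniely and Vardi [13] proved it for the uniform distribution, assuming local pseudorandom generators with polynomial stretch.

An intermediate source of examples is a random walk on the cube [1, 8]. Consecutive examples are neighbors, so the learner sees finite differences of $f$ without choosing any point. This often replaces queries. Bshouty, Mossel, O'Donnell and Servedio [11] learned decision trees and DNF formulas in polynomial time in this model. Later work treated agnostic learning of juntas [5] and, in quasi-polynomial time, thresholds of parities [16]. If one-way functions exist, the walk is strictly more useful than independent examples [14].

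Much less is known about the limits of the model. Classes that are hard even with queries [18] remain hard, but this says nothing about automata. The separations from membership queries that we know of use a class built for the purpose: a pseudorandom function whose key is written on inputs that the walk never visits [11, 20]. Hardness of learning automata with local queries is known for specially chosen distributions [9]. The algorithm of [15] concerns a different model, in which the walk moves on the states of the automaton.

This leaves the question of whether a random walk can replace the queries in Angluin's theorem. To our knowledge, neither an algorithm nor a hardness result was known. The answer depends on the order of the updates.

- In the standard model, the updated bit is chosen at random. Here automata cannot be learned in polynomial time, even weakly, assuming the hardness of learning with rounding (LWR). This is our main result, Theorem 3.4.
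- If the bits are updated cyclically in their reading order, automata can be learned in polynomial time. This is a short adaptation of a known method, and we give it in Appendix A for contrast.

There are two obstacles to a hardness proof. First, one step of the walk carries only $O(\log N)$ random bits, so a reduction cannot plant a fresh cryptographic sample at every step. Second, an automaton has little memory. In polynomial time the walk visits nearby strings whose prefixes lead to the same state, and their labels are dependent. A reduction has to reproduce these dependencies.

We construct automata for which every relevant dependency is a linear relation among a bounded number of LWR inputs. We then show that samples obeying such relations can be generated from independent ones. Two of our tools are borrowed. Making a target vanish outside a sparse set, such as a code, is a known way to neutralize queries [4, 6]. Obtaining limited independence from polynomial evaluation is standard [21].

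The result is conditional, as it must be without a proof that $\mathrm P\ne\mathrm{NP}$. It rules out every polynomial running time, but we make no claim about quasi-polynomial time.

Section 2 presents the model and the assumption. Section 3 constructs the automata and states their properties. The proofs are in Section 4.

## 2. Two ingredients

### 2.1. The random walk model

The *uniform random walk* on $\{0,1\}^N$ starts at a uniform point $X_0$. At step $t$ it draws a uniform index $i_t\in[N]$ and a uniform bit $\xi_t$, and sets
$$X_t=X_{t-1}\oplus \xi_t e_{i_t}.$$
We call the step a *flip* if $\xi_t=1$. The learner sees $i_t$, $X_t$ and $f(X_t)$. Deleting the steps with $\xi_t=0$ gives the version of the model in which every step is a flip, so our lower bound covers that version too.

Fix $\varepsilon\in(0,1]$. An algorithm is a *weak learner* if there is a positive integer $\kappa$ with the following property. For all large $N$ and every automaton with at most $N^\varepsilon$ states, it runs in time $N^\kappa$ and, with probability at least $1/2$, outputs a circuit $h$ such that
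$$\mathbb P_{Z\text{ uniform}}\big(h(Z)=f(Z)\big)\ge \tfrac12+N^{-\kappa}.$$

### 2.2. Learning with rounding

Let $p$ be an odd prime and identify $\mathbb F_p$ with $\{0,\dots,p-1\}$. For $p'<p$ write $\lfloor u\rfloor_{p'}=\lfloor p'u/p\rfloor$. An *LWR sample* with secret $s\in\mathbb F_p^m$ is a pair $(a,\lfloor\langle a,s\rangle\rfloor_{p'})$, with $a$ uniform in $\mathbb F_p^m$.

**Assumption 1 (LWR).** Let $p=p(m)$ be a polynomially bounded prime and let $2\le p'(m)\le p/m$, both efficiently computable. For uniform $s$, no randomized polynomial-time algorithm distinguishes, with non-negligible advantage, a source of LWR samples from a source of pairs $(a,\lfloor u\rfloor_{p'})$ with $a$ and $u$ uniform and independent.

The problem is due to Banerjee, Peikert and Rosen [7]. They suggested that it is hard for polynomial moduli once the ratio of the moduli is an integer of order $\sqrt m$. We use a prime modulus, as in [2]. The reductions from learning with errors in [2, 7, 10] need a modulus larger than the number of samples, so they do not imply Assumption 1.

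Throughout, $m$ is large, *negligible* means $m^{-\omega(1)}$, and distances between laws are in total variation. We always take
$$p'=2\lfloor p/(2m)\rfloor,\qquad \operatorname{half}(u)=\mathbf 1_{u>p/2}.$$
Since $p'$ is even, $\operatorname{half}(u)$ is determined by $\lfloor u\rfloor_{p'}$.

We will need labels at linearly dependent inputs, such as $a_1+a_3$, $a_1+a_4$, $a_2+a_3$ and $a_2+a_4$. Adding rounded values gives wrong labels at an inverse polynomial rate, which a learner may notice. The next proposition removes this error.

**Proposition 2.1.** *Fix an integer $q$, and let $p\ge m^{5(q+1)}$ be a polynomially bounded prime. Let $V$ be a $0/1$ matrix with at most $q$ rows and with $d\le q$ columns. Suppose we are given LWR samples with secret $s$, and a vector $a_0$ with $\langle a_0,s\rangle=1$. Then, in polynomial time and with negligible error, we can generate independent uniform vectors $a_1,\dots,a_d\in\mathbb F_p^m$ together with the bits*
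$$\operatorname{half}\Big(\sum_{j=1}^d V_{ij}\langle a_j,s\rangle\Big)\qquad\text{for all rows } i.$$

The proof is in Section 4.1.

## 3. Automata and their properties

Section 3.1 explains why the obvious encoding of LWR fails. Section 3.2 modifies it, and Section 3.3 states the results.

### 3.1. The rounding automaton, a first attempt

An automaton can read an encoding of $a\in\mathbb F_p^m$, maintain the running value of $\langle a,s\rangle$, and output $\operatorname{half}(\langle a,s\rangle)$. Under Assumption 1 this function is hard to learn from independent examples.

A walk exposes the secret. If a flip changes $a_i$ by one, the label changes with probability
$$\mathbb P_u\big(\operatorname{half}(u)\ne\operatorname{half}(u+s_i)\big)=\frac{2\min\{s_i,\,p-s_i\}}{p}.$$
Polynomially many steps therefore reveal each $s_i$ up to sign.

Setting the function to zero outside a code is not enough. The syndrome has to fit in the state of the automaton, so the code has inverse polynomial density. The walk then still finds nearby pairs of codewords. What the code does give is a bound on the number of codewords in a short stretch of the walk. We will make the LWR inputs of these few codewords jointly uniform on a subspace.

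### 3.2. The tagged automaton

Fix an integer $q\ge2$. It will later be chosen from the running time of the learner. Implied constants may depend on $q$. Set
$$Q=q+(q+1)q^q,\qquad R=2q(q+8),\qquad A=12QR,$$
and, for $1\le k\le q$,
$$J_k=m^{A^{q-k+1}},\qquad \delta_k=RA^{k-1},\qquad M=J_1,\qquad L=M^5 .$$
Let $p$ be the least prime that is at least $M^{1/(2Q)}$. Put $r=\lfloor\log_2p\rfloor$ and $r_0=\lceil7\log_2M\rceil$.

**Blocks.** Take a rooted tree with levels $0,\dots,q$, in which each node at level $k-1$ has $J_k$ children. Each node owns a block of consecutive input bits.

- The block of a leaf $v$ consists of *data bits* $x_{v,\alpha,i,j,l}$, followed by $r$ *check bits*. Here $\alpha\in\{0,\dots,q-1\}^q$, $i,l\in[m]$ and $0\le j<r$.
- The block of any other node consists of the blocks of its children, followed by $r$ check bits. The root has $r_0$ check bits instead.

The data bits with the same $(v,\alpha,i)$ form a *register*. The $m$ data bits with the same $(v,\alpha,i,j)$ form a *group*.

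Let $b_k$ be the length of a block at level $k$, and let $n=b_0$. For large $m$ and $1\le k\le q$,
$$J_k^{\delta_k}=M^R,\qquad b_k\le J_k^{3/A},\qquad n+r_0\le M^2,\qquad m^{5(q+1)}\le p,\qquad p^Q\le M. \tag{1}$$
The bound on $b_k$ follows by induction from $b_q\le m^3$ and $J_{k-1}=J_k^A$. The last bound uses Bertrand's postulate.

**Tags.** For each level $k$ draw a binary matrix $H_k=[\,H_k'\mid I\,]$ with $b_k$ columns. Here $H_k'$ is uniformly random, and the identity acts on the node's own check bits. The *tag* of a node $v$ at level $k$ is
$$\tau_v(x)=H_k\,x|_v \pmod 2,$$
where $x|_v$ is the restriction of $x$ to the block of $v$.

The check bits can be recovered from the data bits and the tags, working from the leaves up. Hence $x\mapsto(\text{data bits},\text{tags})$ is a linear bijection. We call $x$ *live* if its root tag is zero. The other tags are read as integers below $2^r\le p$, and so as elements of $\mathbb F_p$.

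**Features.** The registers of a leaf $v$ define vectors $c_{v,\alpha}(x)\in\mathbb F_p^m$ by
$$c_{v,\alpha}(x)_i=\sum_{j,l}2^j x_{v,\alpha,i,j,l}\pmod p.$$
We use these vectors as the coefficients of a polynomial and evaluate it at the tags above $v$. If $v_0,v_1,\dots,v_q=v$ is the path from the root to $v$, set
$$\Phi_v(x)=\sum_\alpha c_{v,\alpha}(x)\prod_{k=1}^q\tau_{v_k}(x)^{\alpha_k},\qquad \Phi(x)=\sum_{\text{leaves }v}\Phi_v(x). \tag{2}$$
The function we work with is
$$F_s(x)=\mathbf 1_{x\text{ is live}}\cdot\operatorname{half}\big(\langle\Phi(x),s\rangle\big).$$

The reason for the tree is as follows. Tags are short, so two live points may differ inside a block and still have the same tag there. The walk needs a long time to create such a difference. During that time the tag of a sibling block changes, and the sibling's contribution to $\Phi$ hides the difference. This can fail at a level where the tags split the live points under consideration into smaller sets. But $q$ points cannot be split at all $q$ levels.

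### 3.3. Properties of the tagged automaton

We first bound the size of the automaton. We then describe what a short walk sees, and finally state the hardness theorem.

**Lemma 3.1.** *The function $F_s$ is computed by a layered automaton that reads $x$ from left to right and has at most $2M^8$ states per layer.*

Consider a finite walk $x_0,\dots,x_\ell$ in $\{0,1\}^n$, and let $x^1,\dots,x^{q'}$ be its distinct live points. A data bit is *frozen* if it has the same value at all these points. We call the walk *regular* if the following conditions hold.

- **(R1)** $q'\le q$.
- **(R2)** Every group contains at least $\sqrt m$ frozen bits.
- **(R3)** For every non-root node $v$ there is a node $v'$ with the same parent such that, for all $i,i'$,
$$\tau_v(x^i)=\tau_v(x^{i'})\ \text{ and }\ x^i|_v\ne x^{i'}|_v\quad\Longrightarrow\quad\tau_{v'}(x^i)\ne\tau_{v'}(x^{i'}).$$

Regularity depends only on the tags of $x_0$ and on the increments $x_t\oplus x_0$. Every segment of a regular walk is regular.

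**Lemma 3.2.** *With probability $1-o(1)$, the matrices $H_0,\dots,H_q$ are such that a uniform random walk of $L$ steps on $\{0,1\}^n$ is regular with probability $1-O(M^{-q})$.*

On a regular walk we can prescribe the features of the live points, subject to linear relations.

**Proposition 3.3.** *Given a regular walk with $q'\ge1$ live points, one can compute in polynomial time a $0/1$ matrix $V$ of size $q'\times d$, with $d\le q'$, that has the following property.*

*From any $a_1,\dots,a_d\in\mathbb F_p^m$, a randomized polynomial-time procedure produces a point $\tilde x_0$ with the same tags as $x_0$. The live points of the translated walk $\tilde x_t=\tilde x_0\oplus x_0\oplus x_t$ satisfy*
$$\Phi(\tilde x^i)=\sum_{j=1}^dV_{ij}a_j .$$
*If $a_1,\dots,a_d$ are independent and uniform, then the data bits of $\tilde x_0$ are uniform up to negligible error. When $q'=1$, we have $V=(1)$.*

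Together, Propositions 2.1 and 3.3 let us resample the data bits of a regular walk and obtain all its labels without knowing $s$. This leads to the main result.

**Theorem 3.4.** *Under Assumption 1, for every $\varepsilon\in(0,1]$, there is no weak learner for deterministic finite automata with at most $N^\varepsilon$ states in the uniform random walk model on $\{0,1\}^N$.*

**Remark 1.** By [3], automata with $S$ states are learnable to error $\eta$ from membership queries and random examples in time $\operatorname{poly}(S,N,1/\eta)$. Queries of length $N$ suffice, since the restriction of the language to that length has an automaton with $O(SN)$ states. Theorem 3.4 therefore separates the two models. The hard automata are layered, so the separation also holds for ordered binary decision diagrams with a known variable order.

## 4. Proofs of the results

### 4.1. Proof of Proposition 2.1

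Call the level sets of $u\mapsto\lfloor u\rfloor_{p'}$ *bins*. Our choice of $p'$ gives $m<p/p'<m+1$. Thus every bin is an interval with $m$ or $m+1$ elements, and both sizes occur.

The *lift* of a law $\nu$ on $\mathbb F_p^d$ is the following law of $(a_1,\dots,a_d)$. Draw $u\sim\nu$, and then draw each $a_j$ independently and uniformly subject to $\langle a_j,s\rangle=u_j$. Since $s\ne0$, the lift of the uniform law is uniform. Lifting commutes with mixtures.

Call $\nu$ *basic* if it is the image of the uniform law on a product of bins under an affine bijection $u\mapsto Bu+u^0$ of $\mathbb F_p^d$. The lift of a basic law can be sampled in two steps.

1. For each $j$, wait for an LWR sample that falls in the $j$-th bin, and keep its vector $a_j$. For each bin, $p$ trials suffice except with probability $e^{-m}$.
2. Replace $a_j$ by $\sum_kB_{jk}a_k+u^0_ja_0$. This bijection maps the fiber over $u$ onto the fiber over $Bu+u^0$.

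It therefore suffices to write the uniform law on $\mathbb F_p^d$ as an explicit mixture of basic laws, on each of which the required bits are constant. We start with small boxes. Let $D=2m^4$ and $\mathcal I=\{0,\dots,D-1\}$.

**Lemma 4.1.** *If $g:\mathcal I^d\to\mathbb Q$ satisfies $|g-1|\le(2D)^{-d}$, then the law proportional to $g$ is a mixture of basic laws. The mixture is computable in polynomial time.*

*Proof.* We first show that, for every $z\in\mathcal I$, the set $\mathcal I\setminus\{z\}$ is a disjoint union of arithmetic progressions of lengths $m$ and $m+1$. Every integer that is at least $m^2$ is a sum of copies of $m$ and $m+1$. So it is enough to find a partition into progressions of length at least $m^2$.

If $m^2\le z<D-m^2$, take the two intervals on either side of $z$. Otherwise split $\mathcal I$ into residue classes modulo $m^2$. Each class has $2m^2$ elements, and $z$ is the first or last element of its class. Removing $z$ leaves progressions of the required length.

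A progression of length $m$ or $m+1$ is an invertible affine image of a bin. Hence, for every $z\in\mathcal I^d$, the uniform law on $\prod_j(\mathcal I\setminus\{z_j\})$ is a mixture of basic laws.

We now expand $g$ in the indicators of these products. Let $E$ be the $D\times D$ all-ones matrix. The vector of coefficients is $\big((E-I)^{-1}\big)^{\otimes d}g$, and
$$(E-I)^{-1}=\frac{E}{D-1}-I .$$
This matrix maps the constant $1$ to the constant $1/(D-1)$, and its absolute row sums are less than $2$. Every coefficient is therefore at least
$$(D-1)^{-d}-2^d(2D)^{-d}>0. \qquad\square$$

*Proof of Proposition 2.1.* Zero rows of $V$ give a constant bit, so we discard them. Cut $[0,1]^d$ along the hyperplanes $(V\theta)_i\in\frac12\mathbb Z$, and triangulate the pieces into rational $d$-simplices.

Write each facet hyperplane as $\langle w,\theta\rangle=w^0$ with integer coefficients. Choose a rational $\zeta\in(0,\frac1{2d})^d$ such that $\langle w,\zeta\rangle\notin\mathbb Z$ for all these $w$. The triangulation and $\zeta$ depend only on $V$, which ranges over a fixed finite set.

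For $u\in\mathbb Z^d$ put $\theta(u)=(u+\zeta)/p$. For $P\subset\mathbb R^d$ put $U_P=\{u:\theta(u)\in P\}$. No point $\theta(u)$ lies on a facet. So the sets $U_\Delta$, for $\Delta$ in the triangulation, partition $\{0,\dots,p-1\}^d$.

Since $p$ is odd and $0<(V\zeta)_i<1/2$, we have $\operatorname{half}((Vu)_i)=1$ exactly when the fractional part of $(V\theta(u))_i$ exceeds $1/2$. The required bits are thus constant on each $U_\Delta$. It remains to show that the uniform law on $U_\Delta$ is a mixture of basic laws.

Let $\Delta$ have vertices $\theta_0,\dots,\theta_d$ and barycentric coordinates $\beta_0,\dots,\beta_d$. Define
$$\psi_i=\frac{\big(\beta_i-\frac1{2(d+1)}\big)_+}{\sum_j\big(\beta_j-\frac1{2(d+1)}\big)_+}.$$
The denominator is at least $1/2$ on all of $\mathbb R^d$. Hence the $\psi_i$ are $O(1)$-Lipschitz, and they sum to one.

For each vertex $i$, choose integer vectors $w_j$, $j\ne i$, that are positive multiples of $\theta_j-\theta_i$. Tile the cone $\{\beta_j\ge0\text{ for all }j\ne i\}$ by half-open parallelepipeds with edges $(D/p)w_j$. Give each tile $P$ the weight $\omega_P$ equal to the value of $\psi_i$ at its base corner.

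Tiles have diameter $O(D/p)$. A tile of positive weight therefore has $\beta_i>0$ throughout, and so it lies in $\Delta$. Every point of $\Delta$ lies in exactly one tile for each $i$. Summing over the tiles of all $d+1$ vertices, we get
$$W(u):=\sum_{P\ni\theta(u)}\omega_P=1+O(D/p)\qquad\text{for }u\in U_\Delta .$$
Dividing by $W$ gives the exact identity
$$\mathbf 1_{U_\Delta}=\sum_{P:\ \omega_P>0}\omega_P\,W^{-1}\mathbf 1_{U_P}. \tag{3}$$

Each $U_P$ is a disjoint union of $|\det(w_j)|$ sets of the form
$$\Big\{u^0+\sum_{j\ne i}z_jw_j:\ z\in\mathcal I^d\Big\}.$$
The determinant is a bounded nonzero integer, so it is invertible modulo $p$. Each such set is therefore the image of $\mathcal I^d$ under an affine bijection of $\mathbb F_p^d$. On this set,
$$|W^{-1}-1|=O(D/p)\le(2D)^{-d},$$
because $p\ge m^{5(q+1)}$.

Lemma 4.1 now turns (3) into a mixture of basic laws. Since $p^d$ is polynomial in $m$, all sets and weights can be computed by enumeration. The weights are rational and can be sampled with negligible error. $\square$

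### 4.2. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* At each input position, at most one node per level has a partly read block. The automaton stores the partial tags of these nodes. For each level $k$ it also stores a polynomial $P_k\in\mathbb F_p[z_1,\dots,z_k]$ with individual degrees below $q$.

On reading a data bit, it adds $s_i2^jx_{v,\alpha,i,j,l}\,z^\alpha$ to $P_q$. When the block of a node at level $k\ge1$ ends, its tag $\tau$ is known. The automaton then adds $P_k(z_1,\dots,z_{k-1},\tau)$ to $P_{k-1}$ and resets $P_k$.

At the end, $P_0=\langle\Phi(x),s\rangle$ by (2), and the root tag is known. The number of states per layer is at most
$$2^{r_0}\,2^{qr}\,p^{(q+1)q^q}\le 2^{r_0}p^Q\le2M^8. \qquad\square$$

*Proof of Lemma 3.2.* We first choose the matrices, and then verify the three conditions.

*The matrices.* A fixed nonzero vector lies in $\ker H_k$ with probability at most $2^{-r}$, or $2^{-r_0}$ when $k=0$. For $k\ge1$, the number of nonzero vectors of weight at most $\delta_k$ is at most
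$$b_k^{\delta_k}\le M^{3R/A}=M^{1/(4Q)}=o(2^r).$$
So, with probability $1-o(1)$, every nonzero vector in $\ker H_k$ has weight greater than $\delta_k$. In particular, the columns of $H_k$ are distinct.

Let $\beta$ be the probability that a walk started at $0$ visits a nonzero point of $\ker H_0$ within $L$ steps. Then $\mathbb E_{H_0}\beta\le L2^{-r_0}\le M^{-2}$. Hence $\beta\le1/M$ with probability at least $1-1/M$. Fix matrices with these properties.

*Condition (R1).* From any live point, the probability of reaching a different live point within $L$ steps is $\beta$. Visiting $q+1$ distinct live points requires $q$ such moves in succession. By the strong Markov property, this has probability at most $\beta^q\le M^{-q}$.

*Poissonization.* We prove (R2) and (R3) for the points visited at every tuple of at most $q$ times, whether or not these points are live. There are polynomially many tuples. Fix one, and call the intervals between its consecutive times *gaps*.

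Replace the number $g$ of steps in each gap by an independent Poisson variable of mean $g$. Such a variable equals $g$ with probability at least $1/(e\sqrt g)$. The probability of any event in the original walk is therefore at most $(e\sqrt L)^q$ times its Poissonized probability. In particular, negligible probabilities remain negligible. After Poissonization, the flips of different coordinates and in different gaps are independent.

*Condition (R2).* In each gap, a coordinate is flipped an even number of times with probability at least $1/2$. So the bits of a group are frozen independently, each with probability at least $2^{-q}$. By Hoeffding's inequality, fewer than $\sqrt m$ of them are frozen with probability $e^{-\Omega(m)}$. Take a union bound over groups and tuples.

*Condition (R3).* Fix a level $k\ge1$ and put $\phi=J_k^{-1/(2q)}$. In a gap of $g$ steps, a block at level $k$ receives $gb_k/(2n)$ flips on average. Call the gap *long* if this mean is at least $\phi$, and *short* otherwise.

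First consider the original walk. Two times with only short gaps between them are less than $2qn\phi/b_k$ steps apart. A given window of that length puts at least $\delta_k$ flips into a given block with probability at most $(q\phi)^{\delta_k}$. By (1), the union bound over all windows and blocks is
$$O\big(Ln\,\phi^{\delta_k}\big)=O\big(M^{7-R/(2q)}\big)=O(M^{-q-1}).$$
Suppose this event does not occur. If two points differ on a block at level $k$ but have the same tag there, they differ in more than $\delta_k$ of its bits. So there is a long gap between them.

It remains to show that every node at level $k-1$ has a child whose tag distinguishes all pairs with a long gap between them. We work in the Poissonized walk and fix one child.

Condition on its flips in the short gaps, and reveal the long gaps in increasing order. Assign each pair to the last long gap between its two times. When a long gap is revealed, each pair assigned to it forbids one value of the tag increment in that gap. At most $q^2$ values are forbidden.

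Split the child's flips in this gap into a Poisson family of mean $\phi$ and an independent remainder. Condition on the remainder. With probability $\phi e^{-\phi}$, the first family consists of one flip at a uniform coordinate. Since the columns of $H_k$ are distinct, all forbidden values are avoided with probability at least
$$\phi e^{-\phi}\big(1-q^2/b_k\big)\ge\phi/2 .$$

The child therefore works with probability at least $(\phi/2)^q=2^{-q}J_k^{-1/2}$. The $J_k$ children are independent, so all of them fail with probability at most $\exp(-2^{-q}J_k^{1/2})$. This is negligible. A union bound over nodes and tuples completes the proof. $\square$

### 4.3. Proof of Proposition 3.3

For a node $v$ and an index $i\in[q']$, let $C_v(i)$ be the set of indices $j$ such that $x^j$ and $x^i$ have the same tags at $v$ and at all its ancestors. Define
$$\Lambda=\operatorname{span}\big\{\mathbf 1_{C_v(i)}:\ v\text{ a leaf},\ i\in[q']\big\}\subseteq\mathbb F_p^{q'}.$$
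For any node $v$, the set $C_v(i)$ is a disjoint union of the classes of a leaf below $v$. So its indicator also belongs to $\Lambda$.

The next lemma shows that the contents of a leaf create no further directions.

**Lemma 4.2.** *For a leaf $v$ and an index $i$, let $S=\{j\in C_v(i):x^j|_v=x^i|_v\}$. Then $\mathbf 1_S\in\Lambda$.*

*Proof.* Let $v_0,\dots,v_q=v$ be the path to $v$. The sets
$$C_{v_0}(i)\supseteq C_{v_1}(i)\supseteq\dots\supseteq C_{v_q}(i)$$
are $q+1$ nonempty sets, each of size at most $q$ by (R1). Hence $C_{v_{k-1}}(i)=C_{v_k}(i)$ for some $k\ge1$. Call this set $C$. It contains $S$, and all its points have the same tag at $v_k$.

Let $v'$ be the node that (R3) provides for $v_k$. Take $j\in S$ and $j'\in C_{v'}(j)$. Since $v'$ is a child of $v_{k-1}$, we have $j'\in C$. Thus $x^j$ and $x^{j'}$ have the same tag at $v_k$ and the same tag at $v'$. By (R3), they agree on the whole block of $v_k$.

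That block determines the tags at $v_k,\dots,v_q$ and the contents of $v$. Hence $j'\in S$. It follows that $S$ is a disjoint union of classes $C_{v'}(j)$, whose indicators lie in $\Lambda$. $\square$

*Proof of Proposition 3.3.* Choose a basis of $\Lambda$ from its spanning indicators, and let $V$ have these vectors as columns. Write $\Lambda^m$ for the space of $q'\times m$ matrices whose columns lie in $\Lambda$.

Choosing the data bits of $\tilde x_0$ is equivalent to choosing those of $\tilde x^1$, since the two differ by a fixed vector. Whatever we choose, the tags, the frozen positions and the sets in Lemma 4.2 stay the same.

Draw the non-frozen data bits of $\tilde x^1$ uniformly. For each register, consider the weighted sum modulo $p$ of its frozen bits. Collect these sums in a vector $Y$. By (2), the matrix with rows $\Phi(\tilde x^i)$ has the form
$$\Phi^0+\mathcal T(Y),$$
where $\Phi^0$ is the known contribution of the non-frozen bits and $\mathcal T$ is a known linear map. We need three facts.

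1. *The matrix $\Phi^0$ lies in $\Lambda^m$.* The contribution of a leaf to row $i$ depends only on the contents of that leaf and on the tags along its path. So it is constant on the sets $S$ of Lemma 4.2, which partition $[q']$.

2. *The image of $\mathcal T$ is $\Lambda^m$.* For one leaf, $\mathcal T$ evaluates an arbitrary polynomial with individual degrees below $q$ at no more than $q$ distinct tag tuples. A product of at most $q-1$ affine factors takes the value one at a chosen tuple and zero at the others. Hence the leaf contributes exactly the matrices that are constant on its classes $C_v(i)$. Summing over leaves gives $\Lambda^m$.

3. *For uniform frozen bits, $Y$ is uniform up to negligible error.* Let $\xi\in\mathbb F_p$ be nonzero. For some $j<r$, the distance from $\xi2^j/p$ to $\mathbb Z$ is at least $1/4$. Otherwise this distance would double at each step and reach at least $2^{r-1}/p>1/4$. By (R2), the Fourier coefficient at $\xi$ of a register sum has modulus at most
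$$|\cos(\pi\xi2^j/p)|^{\sqrt m}\le2^{-\sqrt m/2}.$$
Every residue thus has probability within $2^{-\sqrt m/2}$ of $1/p$, and in particular is attained. The registers are independent, and there are polynomially many of them.

Now let $\mathbf a$ be the matrix with rows $a_1,\dots,a_d$. Draw $Y$ uniformly among the solutions of
$$\mathcal T(Y)=V\mathbf a-\Phi^0 .$$
Solutions exist by Facts 1 and 2. Draw the frozen bits of each register uniformly subject to their prescribed sum. This takes polynomial time by dynamic programming over the $p$ residues. Finally, set the check bits so that the tags are those of the original walk.

The features are as required. If $\mathbf a$ is uniform, then $V\mathbf a-\Phi^0$ is uniform on the image of $\mathcal T$, so $Y$ is exactly uniform. By Fact 3, the frozen bits are then uniform up to negligible error, conditionally on the other bits. $\square$

### 4.4. Proof of Theorem 3.4

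Suppose that a weak learner with exponent $\kappa$ exists. Use the construction of Section 3.2 with
$$q=\kappa\lceil26/\varepsilon\rceil+16,$$
and put $N=M^{\lceil26/\varepsilon\rceil}$ and $T=N^\kappa=M^{q-16}$. Both are polynomial in $m$. The reduction draws the matrices $H_k$ at random. We condition on the event of Lemma 3.2.

**The target.** Add $r_0$ *switch bits* $y$, and define
$$G_s(y,x)=\mathbf 1_{y=(1,\dots,1)}\,F_s(x).$$
Call $(y,x)$ *active* if $y=(1,\dots,1)$ and $x$ is live. A uniform input is active with probability $\rho=4^{-r_0}$.

Let $K=M/\rho\le4M^{15}$. For independent uniform secrets $s^{(1)},\dots,s^{(K)}$, set
$$f=\bigoplus_{j=1}^K G_{s^{(j)}}\big(y^{(j)},x^{(j)}\big).$$
The copies read disjoint consecutive parts of the input, and the remaining bits are ignored. The automaton stores the state of the current copy, the status of its switch and the running parity. By Lemma 3.1, its number of states is at most
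$$K\cdot M^2\cdot8M^8+2\le M^{26}\le N^\varepsilon .$$

**Simulation of the walk.** Suppose we know all the secrets except $s^{(j)}=s$. Suppose also that we have LWR samples for $s$ and a vector $a_0$ with $\langle a_0,s\rangle=1$. We claim that $T$ labeled steps can be generated with error $O(M^{-16})$.

Draw an unlabeled walk, and write $(y,x)$ for the input of copy $j$. Divide the steps that update $(y,x)$ into consecutive periods of $M^3$ such steps. Call a complete period *clean* if every bit of $x$ is updated in it and $y\ne(1,\dots,1)$ throughout it. Copy $j$ outputs zero during a clean period. Call the stretches before, between and after the clean periods *episodes*.

A period misses some bit of $(y,x)$ with probability at most $M^2e^{-M}$. Once all switch bits have been updated, $y$ is uniform. It then equals $(1,\dots,1)$ at some time in the next period with probability at most $(M^3+1)2^{-r_0}$. So, given any past, the second of two consecutive periods is clean with probability at least $1/2$. Except with probability $T2^{-M}$, every episode therefore contains at most $(2M+1)M^3\le L$ updates of $x$.

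The updates of $x$ form a stationary uniform random walk on $\{0,1\}^n$. Apply Lemma 3.2 to the window of $L$ updates beginning at each of its first $T+1$ positions. It follows that all episodes are regular except with probability $O(TM^{-q})=O(M^{-16})$.

Now condition on all update indices and on the trajectory of every bit outside $x$. This fixes the clean periods. The trajectory of $x$ is then parametrized by the following independent uniform variables:

- the starting point of each episode, which is either the initial value of $x$ or the list of values written by the last updates in the preceding clean period;
- the values written by the other updates of $x$ in clean periods;
- the bits $\xi_t$ of the updates of $x$ inside episodes.

Regularity and the set of live times do not depend on the data bits of the starting points. We may therefore resample those data bits, in every regular episode that has a live point, without changing the law of the trajectory.

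We do this with Proposition 3.3, taking $a_1,\dots,a_d$ from Proposition 2.1. This gives $F_s$ at every live point of the episode, with negligible error. At the other points $F_s=0$. We compute the remaining copies from their known secrets, which proves the claim.

**From the hypothesis to a predictor.** With probability at least $1/2$, the learner outputs $h$ with $\mathbb E(-1)^{h+f}\ge2/T$.

Let $\sigma_i\in\{\pm1\}$ be $(-1)$ raised to the output of copy $i$. Let $\bar\sigma_i=1/p$ if copy $i$ is active, and $\bar\sigma_i=1$ otherwise. The value $1/p$ is the mean of $(-1)^{\operatorname{half}(u)}$ for uniform $u$. We have
$$\mathbb E\prod_i\bar\sigma_i=\big(1-\rho(1-1/p)\big)^K\le e^{-M/2},$$
and
$$\prod_i\sigma_i-\prod_i\bar\sigma_i=\sum_j(\sigma_j-\bar\sigma_j)\prod_{i<j}\bar\sigma_i\prod_{i>j}\sigma_i .$$

Put $\Pi_j=(-1)^h\prod_{i<j}\bar\sigma_i\prod_{i>j}\sigma_i\in[-1,1]$. For a successful $h$, some index $j$ satisfies $\mathbb E[\Pi_j(\sigma_j-\bar\sigma_j)]\ge1/(TK)$. The difference $\sigma_j-\bar\sigma_j$ vanishes unless copy $j$ is active, and $K\rho=M$. Hence
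$$\mathbb E\Big[\Pi_j\Big((-1)^{\operatorname{half}(\langle\Phi(x^{(j)}),\,s^{(j)}\rangle)}-\frac1p\Big)\,\Big|\,\text{copy }j\text{ is active}\Big]\ge\frac1{TM}. \tag{4}$$

The quantity $\Pi_j$ can be evaluated without $s^{(j)}$. Given $a\in\mathbb F_p^m$, define a random number $\Pi(a)$ as follows. Draw a uniform live point and regard it as a walk of length zero, which is regular. Apply Proposition 3.3 with $a_1=a$ to obtain a live point $x^{(j)}$ with $\Phi(x^{(j)})=a$. Set $y^{(j)}=(1,\dots,1)$, draw all other bits uniformly, and return $\Pi_j$.

For uniform $a$, this input has the conditional law in (4), up to negligible error. So (4) implies
$$\mathbb E\Big[\Pi(a)\Big((-1)^{\operatorname{half}(\langle a,s^{(j)}\rangle)}-\frac1p\Big)\Big]\ge\gamma:=\frac1{2TM}. \tag{5}$$

**The distinguisher.** We are given a source of pairs $(a,\lfloor u\rfloor_{p'})$. Either $u=\langle a,s\rangle$ in every pair, or $u$ is always uniform and independent of $a$. We proceed as follows.

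1. Draw $j\in[K]$, $a_0\in\mathbb F_p^m$ and the secrets $s^{(i)}$, $i\ne j$, uniformly.
2. Simulate the walk, using the source for copy $j$, and run the learner. Reject if either procedure fails or exceeds its polynomial time bound.
3. Average $\Pi(a)\big((-1)^{\operatorname{half}(u)}-1/p\big)$ over $m/\gamma^2$ fresh pairs. Accept if the average is at least $\gamma/2$.

If $u$ is independent of $a$, the terms in Step 3 have mean zero and lie in $[-2,2]$. By Hoeffding's inequality, we accept with probability at most $e^{-m/32}$.

Suppose instead that the source gives LWR samples. With probability $(1-p^{-m})/p$ we have $\langle a_0,s\rangle=1$. Conditionally on this event, $s$ is uniform up to error $p^{-m}$.

In an exact simulation, $j$ is independent of the secrets and of $h$. So (4) holds with probability at least $1/(2K)\ge M^{-15}/8$. The simulation error $O(M^{-16})$ is of smaller order. When (4) holds, (5) and Hoeffding's inequality show that Step 3 accepts with probability at least $1-e^{-m/32}$.

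Including the choice of the matrices, the acceptance probability is $\Omega(p^{-1}M^{-15})$. This is inverse polynomial in $m$, and the distinguisher runs in time polynomial in $m$. This contradicts Assumption 1. $\square$

## Appendix A. Updating the bits in reading order

In the cyclic walk of Roch [20], the updated indices follow a fixed cycle. We show that automata are learnable when the cycle is $1,2,\dots,N$. The method is the sequential truncation used for tensor trains [19] and matrix product states [12]. We count arithmetic operations and treat the diagonalization of a symmetric matrix as a polynomial-time step.

**Proposition A.1.** *From this walk, automata with $S$ states can be learned to error $\eta$, with probability at least $2/3$, in $\operatorname{poly}(N,S,1/\eta)$ operations.*

*Proof.* Put $g=(-1)^f$, and take all norms under the uniform law. One sweep produces a fresh uniform string $(u,v)$ with $u\in\{0,1\}^k$. The next $k$ steps replace $u$ by an independent $u'$. So every two sweeps give an independent triple $(u,u',v)$ with both labels.

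We build subspaces $\mathcal V_k\subseteq L^2(\{0,1\}^k)$ of dimension at most $S$, starting from $\mathcal V_0=\mathbb R$. Let $(\varphi_a)$ be an orthonormal basis of $\mathcal V_{k-1}\otimes L^2(\{0,1\})$, and define
$$\Gamma_{ab}=\mathbb E\big[\varphi_a(u)\varphi_b(u')g(u,v)g(u',v)\big].$$
This matrix is positive semidefinite and has order at most $2S$. Its rank is at most $S$, because $g(u,v)$ depends on $u$ only through a state of the automaton.

Each variable inside the expectation has second moment one. By Markov's inequality, $O(NS^2/\delta^2)$ triples give a symmetric estimate $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le\delta$, except with probability $1/(6N)$.

Let $\mathcal V_k$ be spanned by the top $S$ eigenvectors of $\hat\Gamma$, or by all of them if there are fewer. By Weyl's inequality, the discarded eigenvalues are at most $\delta$. The trace of $\Gamma$ on the discarded space is therefore at most $2S\delta$. This trace is exactly the loss in the squared norm of the projection of $g$ at step $k$. Hence the squared distance from $g$ to $\mathcal V_N$ is at most $2NS\delta$.

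With $O(S/\delta)$ further sweeps, estimate the coefficients of $g$ in an orthonormal basis of $\mathcal V_N$. The total squared error is at most $\delta$, except with probability $1/6$. The sign of the resulting function errs with probability at most $(2NS+1)\delta$, so we take $\delta=\eta/(2NS+1)$. Every basis function is evaluated by multiplying at most $N$ matrices with at most $S$ rows and columns. $\square$
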